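# The critical step size of Fast Incremental EM in non-identifiable models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast Incremental Expectation Maximization (FIEM) is known to converge on $n$ examples when its step size is of order $n^{-2/3}$. We ask how large the step size can be when the model is not identifiable. We assume that the E steps are smooth and bounded near a compact, normally attracting manifold of fixed points of EM, that FIEM starts in a fixed neighborhood of this manifold, and that $\gamma=\sqrt{a/n}$ with $a$ fixed and $n$ large. When the manifold is a curve along which a variance parameter $\rho$ is constant, we find the exact threshold $a_\star(\rho)$, as the root of an explicit one-dimensional integral. Below it, FIEM converges with high probability, at a geometric rate per epoch. Above it, and for a non-degenerate initialization, FIEM keeps moving by a fixed amount along the manifold during a number of epochs that is polynomial in $n$. In any dimension, convergence holds if $a(1+2\rho)<2$ on the manifold, and the failure occurs if $a\ge4$. This last ceiling, $2/\sqrt n$, depends on neither the model nor the data.

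**Keywords:** Incremental Expectation Maximization · Variance reduction · Non-identifiable models · Lyapunov exponent.

## 1 Introduction

The Expectation Maximization (EM) algorithm of Dempster et al. (1977) computes $n$ conditional expectations per iteration. Incremental versions compute only a few. They include incremental EM (Neal and Hinton, 1998), Online EM (Cappé and Moulines, 2009), sEM-vr (Chen et al., 2018) and FIEM (Karimi et al., 2019). FIEM follows SAGA (Defazio et al., 2014): it stores the last expectation computed for each example and uses this memory as a control variate.

Karimi et al. (2019) and Fort, Gach and Moulines (2021) bound the error of FIEM at a random termination time. Over one epoch ($n$ iterations) or more, their step sizes are at most of order $n^{-2/3}$. Reddi et al. (2016) use the same order for non-convex SAGA, including under a Polyak–Łojasiewicz inequality. These are sufficient conditions for a whole class of problems, and they do not say at which step size a given model breaks down. The local analyses of Chen et al. (2018) and Poon et al. (2018) allow constant step sizes, under a contraction assumption and under convexity respectively.

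Latent variable models often have a continuous symmetry, such as a rotation of the latent space. The maximizers of the likelihood then form a manifold. Along it the mean field of EM vanishes, but the stored expectations change. Motion along the manifold makes the memory stale, a stale memory creates noise, and this noise creates motion. This paper determines when the loop sustains itself.

Our first contribution is an explicit Lyapunov exponent for the loop (Proposition 1). Our second is to prove, for the nonlinear algorithm and for finite $n$, that its sign decides between convergence and failure when the manifold is a curve (Theorems 2 and 3). For manifolds of any dimension, the same theorems show that the critical step size is of order $n^{-1/2}$. They hold under the assumptions of Section 2.2, and Theorem 3 also needs a non-degenerate initialization.

The closest works that we know are the following. Allen-Zhu (2018) shows that step sizes of order $n^{-1/2}$ suffice for SVRG when a sum of non-convex functions is convex. Shamir (2016) meets a rotational symmetry in variance-reduced PCA, removes it by an alignment step, and leaves open whether this step is needed. SPIDER-EM (Fort, Moulines and Wai, 2020) improves the complexity of FIEM by changing the estimator. None of these gives a threshold.

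We borrow two tools. The projection on the manifold along the mean flow is due to Katzenberger (1991), and was applied to stochastic gradient descent by Li et al. (2022). The reduction of a Lyapunov exponent to an angular diffusion is due to Khasminskii (1967).

**Notations.** We write $\mathsf{Av}[c_i]=n^{-1}\sum_{i=1}^nc_i$ and $\Delta x_k=x_{k+1}-x_k$. The letter $\nabla$ denotes a Jacobian or a gradient. The positive constants $c,C,n_0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on the dimension $q$ and on the number $\kappa$ of H1. They may change from line to line.

## 2 FIEM near a manifold of fixed points

### 2.1 The algorithm

The objective function is
$$F(\theta)=\mathsf R(\theta)-\mathsf{Av}\Big[\log\int\tilde h_i(z)\,e^{s_i(z)^T\phi(\theta)}\mu(dz)\Big].$$
Let $\bar s_i(\theta)\in\mathbb R^q$ be the posterior mean of $s_i$, and let $\mathsf T(s)$ be the minimizer of $\mathsf R-s^T\phi$. Set
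$$M_i=\bar s_i\circ\mathsf T,\qquad M=\mathsf{Av}[M_i],\qquad h(s)=M(s)-s .$$
In the expectation space, EM iterates the map $M$.

Let $X_{k,i}$ be the point at which the stored value for example $i$ was computed. Initially all these points equal $\widehat S^0$. At iteration $k$, FIEM draws independent uniform indices $I_{k+1}$ and $J_{k+1}$. It sets $X_{k,I_{k+1}}=\widehat S^k$, keeps the other entries, and updates
$$\widehat S^{k+1}=\widehat S^k+\gamma\big(h(\widehat S^k)+\xi_{k+1}\big),\qquad \xi_{k+1}=D_{k,J_{k+1}}-\mathsf{Av}[D_{k,i}],\tag{1}$$
where $D_{k,i}=M_i(\widehat S^k)-M_i(X_{k,i})$. We denote by $\mathcal F_k$ the history just before $J_{k+1}$ is drawn, and by $\mathbb E_k$ and $\mathrm{Cov}_k$ the moments given $\mathcal F_k$.

### 2.2 Assumptions

**H1.** *There are $\kappa\ge1$ and a compact submanifold $\mathcal C\subset B(0,\kappa)$ without boundary, of dimension $r\ge1$ and with tangent spaces $E_p$, such that:*

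1. *on the $1/\kappa$-neighborhood of $\mathcal C$, each $M_i$ and its derivatives up to order five are bounded by $\kappa$;*
2. *$h=0$ on $\mathcal C$, and for each $p\in\mathcal C$ there is a projection $P_p$ onto $E_p$ with $\|e^{t\nabla h(p)}-P_p\|\le\kappa e^{-t/\kappa}$ for all $t\ge0$;*
3. *each $E_p$ has a scalar product, whose norm is within a factor $\kappa$ of the Euclidean norm, for which all the maps $H_i(p)=P_p\nabla M_i(p)|_{E_p}-\mathrm I$ are symmetric.*

Fort, Gach and Moulines (2021) assume that $B=\nabla(\phi\circ\mathsf T)$ is symmetric, bounded and uniformly positive definite. Since $\nabla M_i$ is a covariance matrix times $B$, item 3 then holds with the scalar product $x^TB(p)x'$. Item 2 then means that $\mathcal C$ consists of local minimizers of $F\circ\mathsf T$ which are non-degenerate in the transverse directions.

We use orthonormal coordinates on $E_p$ for the scalar product of item 3. Note that $\mathsf{Av}[H_i(p)]=0$. On symmetric matrices, define
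$$\mathcal A_p(V)=\mathsf{Av}[H_i(p)\,V\,H_i(p)],$$
and let $\rho(p)$ be the spectral radius of this self-adjoint operator. When $r=1$, $\rho(p)$ is the empirical variance of the numbers $H_i(p)$.

**H2.** *The step size is $\gamma=\sqrt{a/n}$ with $a\in[1/\kappa,\kappa]$. The point $\widehat S^0$ is within distance $\varepsilon_1$ of $\mathcal C$, where $\varepsilon_1>0$ is a constant depending only on $q$ and $\kappa$.*

For $s$ near $\mathcal C$, let $\Pi(s)\in\mathcal C$ be the limit of the flow $\dot s=h(s)$ started at $s$ (see Lemma 5).

## 3 The critical step size

### 3.1 A Lyapunov exponent

We start with a formal computation for $r=1$, which explains the statements. Measure time in epochs. Let $m$ be the position of the iterate on $\mathcal C$ relative to the mean of the memory points, and let $u$ be the variance of these points. Linearizing (1) suggests
$$dm=-m\,dt+\sqrt{a\{u+\rho(u+m^2)\}}\;d\mathsf B,\qquad du=(m^2-u)\,dt,\tag{2}$$
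with $\mathsf B$ a Brownian motion. The first term $u$ under the root is present even when $\rho=0$. It appears because FIEM stores values of $M_i$, and $\nabla M$ is the identity along $\mathcal C$.

The ratio $z=m/\sqrt u$ is an autonomous diffusion, and $d\log u=(z^2-1)\,dt$. The invariant law of $z$ is
$$\pi(dz)\propto\frac{e^{-W(z)/a}}{\sigma^2(z)}\,dz,\qquad\sigma^2(z)=1+\rho(1+z^2),\qquad W(z)=\int_0^z\frac{y(1+y^2)}{\sigma^2(y)}\,dy .$$
We therefore define
$$\Lambda(a,\rho)=\int z^2\,\pi(dz)-1 .$$

**Proposition 1.** *For each $\rho\ge0$, the function $\Lambda(\cdot,\rho)$ is strictly increasing and has a unique zero $a_\star(\rho)$. This zero is continuous in $\rho$, and*
$$\frac{2}{1+2\rho}<a_\star(\rho)<\frac{4+6\rho}{(1+\rho)(1+2\rho)}\le4 .$$

Numerical quadrature gives $a_\star(0)\approx3.33$.

### 3.2 Below the threshold

**Theorem 2.** *Assume H1, H2 and one of the following:*

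- (S1) *$a(1+2\rho(p))\le2-1/\kappa$ for all $p\in\mathcal C$;*
- (S2) *$r=1$ and $a\le a_\star(\rho(p))-1/\kappa$ for all $p\in\mathcal C$.*

*Let $n\ge n_0$ and $t\ge0$. With probability at least $1-Ce^{-ct}-n^{-9}$, FIEM converges to a point $\widehat S^\infty\in\mathcal C$ and*
$$\sup_{k\ge nt}|\widehat S^k-\widehat S^\infty|\le Ce^{-ct}.$$

### 3.3 Above the threshold

To fail, the algorithm must first be set in motion along $\mathcal C$.

**H3.** *With $p_0=\Pi(\widehat S^0)$, the empirical covariance of the $n$ vectors $P_{p_0}\big(M_i(p_0)-M_i(\widehat S^0)\big)$ has trace at least $1/\kappa$.*

**Theorem 3.** *Assume H1, H2, H3 and one of the following:*

- (U1) *$a\ge4$;*
- (U2) *for all $p\in\mathcal C$, $a\ge a_\star(\rho(p))+1/\kappa$, and $\mathcal A_p(Q)=\rho(p)Q$ for some $Q$ with $\kappa^{-1}\mathrm I\preceq Q\preceq\kappa\mathrm I$. When $r=1$, one can take $Q=1$.*

*There is an integer $\mathsf w\asymp n\log n$ such that the following holds for $n\ge n_0$.*

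1. *With probability at least $1-C(\log n)^{-4}$,*
$$\max_{k\le l\le k+\mathsf w}|\widehat S^l-\widehat S^k|\ge c\qquad\text{for all }k\le n^{1+c}.$$
2. *Assume also that $\mathrm{dist}(x-p,E_p)\ge|x-p|^2/\kappa$ for all $p,x\in\mathcal C$, as happens when $\mathcal C$ lies on a sphere. Then, for all $k\le n^{1+c}$,*
$$\frac1{\mathsf w}\sum_{l=k}^{k+\mathsf w-1}\mathbb E\big[|h(\widehat S^l)|^2\big]\ge\frac{1}{\sqrt n\,(\log n)^{C}} .$$

### 3.4 Comments

**Sharpness.** For a curve with constant $\rho$, the two theorems meet at $a_\star(\rho)$. The second moments of (2) start to grow at the smaller value $2/(1+2\rho)$, so a mean-square analysis of (2) gives the wrong threshold. For $r\ge2$ we do not identify the exact constant. If $\rho$ is constant and the matrix $Q$ of (U2) exists, the transition lies between $2/(1+2\rho)$ and $6/(1+2\rho)$.

**Random termination.** Item 2 bounds from below the criterion of Fort, Gach and Moulines (2021). For $K$ uniform on $\{0,\dots,K_{\max}-1\}$ and $\mathsf w\le K_{\max}\le n^{1+c}$, the error $\mathbb E|h(\widehat S^K)|^2$ stays of order at least $\gamma$, up to logarithms. We make no claim beyond this horizon.

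**Isolated fixed points.** Near an isolated attracting fixed point, (4) below shows that $N(\widehat S^k)+c\gamma\sum_iN(X_{k,i})$ is a supermartingale for all $\gamma$ below a constant independent of $n$. The ceiling $2/\sqrt n$ is thus an effect of non-identifiability.

## 4 An example: multi-reference alignment

Let $\mathbb G$ be a compact group of orthogonal matrices, of dimension $r\ge1$. The model is $Y_i=g_i\theta+\text{(standard Gaussian noise)}$, where the latent variables $g_i$ are uniform on $\mathbb G$. Then
$$s_i(g)=g^TY_i,\qquad\mathsf T=\mathrm{id},\qquad h=-\nabla F,\qquad M_i(gs)=gM_i(s).$$

Suppose that the data are i.i.d. with bounded support. Suppose also that the population objective has a local minimizer $p_\star$ with trivial stabilizer, whose Hessian is positive definite on the normal space of its orbit. Apply the uniform law of large numbers, and the implicit function theorem on this normal space. Almost surely, for large $n$, $F$ has an orbit of such minimizers close to $\mathbb Gp_\star$, and H1 holds with a fixed $\kappa$. This orbit lies on a sphere, and $\rho$ is constant on it.

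Now let $\mathbb G$ be the group of phases acting on $\mathbb C^d$, so that $r=1$. With $\mathsf I_0,\mathsf I_1$ the modified Bessel functions,
$$M_i(s)=Y_i\,(Y_i^*s)\,\omega(|Y_i^*s|),\qquad\omega(x)=\frac{\mathsf I_1(x)}{x\,\mathsf I_0(x)} .$$
Equivariance gives $1+H_i(p)=|Y_i^*p|^2\omega(|Y_i^*p|)/|p|^2$. Hence $\rho$ converges to
$$\rho_\star=|p_\star|^{-4}\,\mathrm{Var}\big(|Y^*p_\star|^2\omega(|Y^*p_\star|)\big).$$

**Corollary 4.** *In this phase model, assume also that $d\ge2$ and that $Y$ has a density. Fix $a>0$. Fix $\widehat S^0$ close enough to the orbit of $p_\star$ and outside $\mathbb Cp_\star$. Almost surely, for $n$ large, the conclusion of Theorem 2 holds if $a<a_\star(\rho_\star)$, and both conclusions of Theorem 3 hold if $a>a_\star(\rho_\star)$.*

*Proof.* Only H3 remains to be checked. The tangential component of $M_i(p)-M_i(s)$ is proportional to $\mathrm{Im}(p^*Y_iY_i^*s)\,\omega(|Y_i^*s|)$. This function of $Y_i$ is real-analytic, and it is not constant when $s\notin\mathbb Rp$. Its variance is therefore positive, uniformly for $p$ near the orbit. ∎

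For $d=1$, the iterates never leave the real line through $\widehat S^0$. Some condition such as H3 is therefore needed.

## 5 Proofs

Throughout, $n$ is large.

### 5.1 Preliminary results

**Lemma 5.** *There are $\varepsilon_0>0$ and a function $N\ge0$ such that, on the $2\varepsilon_0$-neighborhood of $\mathcal C$, the maps $\Pi$ and $N$ have bounded derivatives up to order two, and*
$$\nabla\Pi\,h=0,\qquad\nabla N^Th\le-cN,\qquad N(s)\asymp|s-\Pi(s)|^2\asymp\mathrm{dist}(s,\mathcal C)^2\asymp|h(s)|^2 .$$
*For $p,x\in\mathcal C$, we have $\nabla\Pi(p)=P_p$ and $|(\mathrm I-P_p)(x-p)|\le C|x-p|^2$.*

*Proof.* By H1, $\nabla h(p)$ has a bounded inverse on $\ker P_p$. By the implicit function theorem, the set $\{(\mathrm I-P_p)h=0\}$ is, in a ball of radius $c$ around $p$, a graph over $E_p$ with bounded derivatives. The manifold $\mathcal C$ is open and closed in this graph, so the two coincide there.

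The spectral projection $P_p$ is smooth in $p$. We can thus use the coordinates $s=p+e$ with $p\in\mathcal C$ and $e\in\ker P_p$. In these coordinates the flow reads
$$\dot p=O(|e|^2),\qquad\dot e=\nabla h(p)e+O(|e|^2).$$
The function $N=\int_0^\infty|e^{t\nabla h(p)}e|^2dt$ satisfies $\dot N=-|e|^2+O(|e|^3)$, so $e$ decays exponentially.

Differentiate the system twice with respect to the initial point. Every term in the equation for $p$ carries an exponentially decaying factor, which gives the bounds on $\Pi$ (see also Falconer, 1983). Finally, $\Pi$ is constant along the flow and is the identity on $\mathcal C$. This gives $\nabla\Pi\,h=0$ and $\nabla\Pi(p)=P_p$. ∎

Let $\mathcal N$ be the $\varepsilon_0$-neighborhood of $\mathcal C$, and set $Z^k=\Pi(\widehat S^k)$. Until $\widehat S^k$ leaves $\mathcal N$, we have $|\Delta\widehat S^k|\le C\gamma$ and
$$\Delta Z^k=\gamma\nabla\Pi(\widehat S^k)\,\xi_{k+1}+O(|\Delta\widehat S^k|^2),\tag{3}$$
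$$N(\widehat S^{k+1})\le(1-c\gamma)N(\widehat S^k)+\gamma\nabla N(\widehat S^k)^T\xi_{k+1}+C|\Delta\widehat S^k|^2 .\tag{4}$$

Define two discounted occupation measures by $\mu_0=\nu_0=\delta_{\widehat S^0}$ and
$$\mu_{k+1}=(1-\tfrac1n)\mu_k+\tfrac1n\delta_{\widehat S^k},\qquad\nu_{k+1}=(1-\tfrac1n)\nu_k+\tfrac1n\delta_{Z^k}.$$
For bounded functions $\varphi_i$, consider
$$\mathsf{Av}[\varphi_i(X_{k,i})]-\int\mathsf{Av}[\varphi_i]\,d\mu_{k+1}.\tag{5}$$
At each iteration, (5) is multiplied by $1-1/n$ and receives a centered increment bounded by $4\sup_i\|\varphi_i\|_\infty/n$. By Azuma's inequality, it is sub-Gaussian with variance proxy $C\sup_i\|\varphi_i\|_\infty^2/n$.

Let $\Gamma(p,\nu)$ be the covariance of $M_i(p)-M_i(x)$, where $i$ is uniform and $x\sim\nu$ is independent of $i$. Set $\Gamma^\parallel=P_p\Gamma P_p^T$. The function $\sqrt{\mathrm{tr}\,\Gamma^\parallel}$ is $C$-Lipschitz in $p$. The law of total covariance gives
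$$\Gamma(p,\nu)\succeq\lambda\,\Gamma(p,\nu')\ \text{ if }\nu\ge\lambda\nu',\qquad\Gamma(p,\nu)\succeq\mathrm{Cov}_\nu(M(x)).\tag{6}$$
Recall that $M(x)=x$ on $\mathcal C$. Set
$$k_0=\lceil n^{2/3}\rceil,\qquad\epsilon_n=n^{-1/10},\qquad w_k=\int|x-Z^k|^2\,\nu_k(dx).$$

**Lemma 6.** *There is a stopping time $\zeta\le n^2$ with $\mathbb P(\zeta<n^2)\le n^{-10}$ and the following properties. For $k<\zeta$, we have $\widehat S^k\in\mathcal N$ and*
$$|Z^k-Z^l|\le\log n\,\sqrt{(k-l)/n}\qquad(0\le k-l\le n).\tag{7}$$
*For $k_0\le k<\zeta$,*
$$|\widehat S^k-Z^k|\le\epsilon_n,\qquad\mathsf{Av}|X_{k,i}-Z^k|^2=w_k+O(\epsilon_n),\qquad\mathrm{Cov}_k(\xi_{k+1})=\Gamma(Z^k,\nu_k)+O(\epsilon_n),$$
$$n\,\mathrm{Cov}_k(\Delta Z^k)=a\,\Gamma^\parallel(Z^k,\nu_k)+O(\epsilon_n),\qquad n\,|\mathbb E_k\Delta Z^k|\le C(w_k+\epsilon_n).\tag{8}$$

*Proof.* Stop all processes when $\widehat S^k$ leaves $\mathcal N$. Iterate (4) and apply Azuma's inequality. Outside an event of probability $e^{-c\log^2n}$,
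$$N(\widehat S^k)\le(1-c\gamma)^kN(\widehat S^0)+C\sqrt\gamma\log n\qquad\text{for all }k\le n^2 .$$
If $\varepsilon_1$ is small, this excludes an exit from $\mathcal N$. It also gives the bound on $|\widehat S^k-Z^k|$. The bound (7) follows from (3) and Azuma's inequality.

Next apply the estimate on (5) to $\varphi_i(x)=|x-s|^2$, to $M_i(s)-M_i(x)$, and to the tensor square of the latter. Let $s$ range over a $1/n$-net of $\mathcal N$. With overwhelming probability, all these errors are at most $n^{-1/3}$. Replacing $(\widehat S^k,\mu_{k+1})$ by $(Z^k,\nu_k)$ costs $O(\epsilon_n+k_0/n)$. Then (8) follows from (3). Let $\zeta$ be the first time at which one of these bounds fails, capped at $n^2$. ∎

**The moving mean and covariance.** Let $y_k$ be a sequence in $E_p$, with discounted occupation measure defined as above. Let $U_k$ be the covariance of this measure, and let $m_k$ be $y_k$ minus its mean. Then
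$$m_{k+1}=(1-\tfrac1n)m_k+\Delta y_k,\qquad U_{k+1}=(1-\tfrac1n)\big(U_k+\tfrac1nm_km_k^T\big).\tag{9}$$
If $y$ is drawn from this measure and $i$ is uniform and independent of $y$, then $(\mathrm I+H_i)(y_k-y)$ has covariance
$$\Sigma_k=U_k+\mathcal A_p(U_k+m_km_k^T).\tag{10}$$
When $\mathcal A_p(Q)=\rho Q$, we get $\mathrm{tr}(Q\Sigma_k)=u+\rho(u+|Q^{1/2}m_k|^2)$, where $u=\mathrm{tr}(QU_k)$.

### 5.2 Proof of Proposition 1, and a test function

We have $\partial_a\Lambda=a^{-2}\mathrm{Cov}_\pi(z^2,W)>0$. Also $\Lambda\to-1$ as $a\to0$, and $\Lambda\to\infty$ as $a\to\infty$. Since $\Lambda$ is jointly continuous, the zero exists, is unique and is continuous in $\rho$.

Take $a=a_\star(\rho)$, and let $\chi=\int z^4\,d\pi>1$. Integration by parts gives $\int z^2(1+z^2)\,d\pi=a\int\sigma^2d\pi$, that is,
$$1+\chi=a(1+2\rho).$$
This proves the lower bound.

The probability measure $\tilde\pi=\sigma^2\pi/(1+2\rho)$ has density proportional to $e^{-W/a}$. Its variance is $\mathsf s=1/(1+2\rho)+\rho a$. The function $W$ is strictly convex in $z^2$. So the density of $\tilde\pi$ exceeds that of the centered Gaussian law of variance $\mathsf s$ exactly on an interval of values of $z^2$. Both laws give $z^2$ the same mean. With $G$ standard Gaussian, it follows that
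$$\int\varphi(z^2)\,d\tilde\pi<\mathbb E\,\varphi(\mathsf sG^2)$$
for strictly convex $\varphi$ of polynomial growth.

If $\rho=0$, take $\varphi(x)=x^2$. Then $\chi<3$, so $a<4$.

If $\rho>0$, take $\varphi(x)=1/(1+\rho+\rho x)$, and set $\lambda=\rho\mathsf s/(1+\rho)$. Then
$$\frac{1+\rho}{1+2\rho}<\mathbb E\frac1{1+\lambda G^2}<\frac4{3+\sqrt{1+8\lambda}} .$$
Indeed, the middle term equals $x\,\mathsf m(x)$ at $x=\lambda^{-1/2}$, where $\mathsf m$ is the Gaussian Mills ratio. Sampford (1953) proves that $\mathsf m(x)<4/(3x+\sqrt{x^2+8})$ for $x>0$. Rearranging gives $\mathsf s<(1+3\rho)/(1+\rho)$, which is the upper bound. ∎

For $m\in\mathbb R^r$, $u>0$ and a matrix $\Sigma\succeq0$, set $v=u+|m|^2$ and
$$\mathcal L_\Sigma=-m^T\nabla_m+(|m|^2-u)\,\partial_u+\tfrac12\mathrm{tr}(\Sigma\nabla_m^2).$$

**Lemma 7.** *There is a smooth function $g$ such that $\Psi(m,u)=\log u+g(|m|^2/u)$ satisfies*
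$$\mathcal L_\Sigma\Psi\ge\Lambda(a,\rho)\qquad\text{whenever }\ \mathrm{tr}\,\Sigma=a(u+\rho v),$$
*with equality if $r=1$. Uniformly for $(a,\rho)$ in a compact subset of $(0,\infty)\times[0,\infty)$,*
$$\Psi=\log v+O(1),\qquad|\nabla_m\Psi|\le Cv^{-1/2},\qquad\|\nabla_m^2\Psi\|+|\partial_u\Psi|\le C/v,$$
*and each derivative of $g$ grows at most polynomially.*

*Proof.* Set $x=z^2=|m|^2/u$. A direct computation gives
$$\mathcal L_\Sigma\Psi=x-1-P(x)g'(x)+2\alpha a\sigma^2xg''(x),\qquad P(x)=x(1+x)-a\sigma^2 .$$
Here $\alpha=m^T\Sigma m/(|m|^2\,\mathrm{tr}\,\Sigma)\in[0,1]$, and $\alpha=1$ if $r=1$. It is thus enough to find a concave solution of
$$2a\sigma^2x\,g''=Pg'-x+1+\Lambda .\tag{11}$$

Set $f(z)=2zg'(z^2)$. Equation (11) is solved by the odd analytic function
$$f(z)=\frac2a\,e^{W(z)/a}\int_0^z\frac{1+\Lambda-y^2}{\sigma^2(y)}\,e^{-W(y)/a}\,dy .$$
By the definition of $\Lambda$, the integral tends to zero at infinity. It first increases and then decreases, so $g'>0$.

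Write the integral as a tail integral. With $\mathcal E$ a standard exponential variable,
$$f(z)=2\,\mathbb E\,\psi(Y_z),\qquad\psi(y)=\frac{y^2-1-\Lambda}{y(1+y^2)},\qquad Y_z=W^{-1}\big(W(z)+a\mathcal E\big).$$
For $z\ge1$, we have $0\le Y_z-z\le C\mathcal E/z$ and $0\le\partial_zY_z\le1$. Hence $f(z)=2/z+O(z^{-3})$ and $f'(z)=O(z^{-2})$. Equivalently, $g'(x)=1/x+O(x^{-2})$ and $g''(x)=O(x^{-2})$. The bounds on $\Psi$ follow, and higher derivatives are bounded through (11).

It remains to prove that $g$ is concave. Suppose that $g''>0$ on a maximal interval $(x_1,x_2)$. Since $g'$ is positive and tends to zero, $x_2$ is finite. The right side of (11) vanishes at $x_1$ and $x_2$ and is positive between them. Its derivative $P'g'-1+Pg''$ is therefore nonnegative at $x_1$ and nonpositive at $x_2$.

At $x_2$ we have $g''=0$. At $x_1$ we have $Pg''\le0$, because either $g''(x_1)=0$, or $x_1=0$ and $P(0)<0$. Thus
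$$P'g'(x_1)\ge1\ge P'g'(x_2).$$
This is impossible, because $P'$ and $g'$ are then positive and increasing on $[x_1,x_2]$. ∎

### 5.3 Proof of Theorem 2

The proof has two parts. Lemma 8 gives a contraction once the memory is concentrated. Lemma 9 shows that the memory becomes concentrated with a probability bounded below.

Set
$$R_k^2=|\widehat S^k-Z^k|^2+\mathsf{Av}|X_{k,i}-Z^k|^2 .$$
We freeze the Markov chain $(\widehat S^k,X_k)$ if $\widehat S^k$ leaves $\mathcal N$. In that case $R_k\ge\varepsilon_0$.

**Lemma 8.** *Assume (S1) or (S2). There are constants $\delta\in(0,1/2]$, $T\in\mathbb N$ and $R_\star<\min(1,\varepsilon_0)$ with the following property. From any state with all points in $\mathcal N$ and with $R_0\le R_\star$,*
$$\mathbb E R_{nT}^{2\delta}\le\tfrac12R_0^{2\delta},\qquad\mathbb P\Big(\max_{k\le nT}|\widehat S^k-Z^0|>x\Big)\le CR_0^2/x^2 .$$

*Proof.* Write $p=Z^0$, $R=R_0>0$ and $t=k/n$. We choose $T$ first, and then a level $K\ge1$. The symbol $o(1)$ refers to $n\to\infty$ and $R\to0$ with $T$ and $K$ fixed. Constants without a subscript do not depend on $T$ or $K$.

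*Step 1: localization.* The function $\Phi(s)=|\Pi(s)-p|^2+N(s)$ satisfies $\Phi\asymp|s-p|^2$ and $\nabla\Phi^Th\le0$. Hence $\mathsf Y_k=\Phi(\widehat S^k)+\mathsf{Av}[\Phi(X_{k,i})]$ satisfies $\mathbb E_k\mathsf Y_{k+1}\le(1+C/n)\mathsf Y_k$. The maximal inequality for supermartingales gives the second claim.

Let $\tau$ be the first time at which $|\widehat S^k-p|>KR$. Since $R_k^2\le C\mathsf Y_k$, Hölder's inequality gives
$$\mathbb E[R_{nT}^{2\delta};\,\tau\le nT]\le C_TK^{-2(1-\delta)}R^{2\delta}.\tag{12}$$

*Step 2: the increments.* Call an index *old* if it has not been refreshed since the start. Set $X'_{k,i}=p$ for old indices, and $X'_{k,i}=X_{k,i}$ for the others. The quantity $O_k=R^{-2}\mathsf{Av}|X_{k,i}-X'_{k,i}|^2$ satisfies $O_k\le1$ and $\mathbb EO_k\le e^{-t}$. By (4),
$$\mathbb E[N(\widehat S^k);\,k<\tau]\le CR^2\{(1-c\gamma)^k+K^2\gamma\}.$$
Summing over $k$ gives $\mathbb E[\mathsf{Av}\,N(X'_{k,i});\,k<\tau]=o(R^2)$ for $k\le nT$.

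Set $y(s)=P_p(\Pi(s)-p)/R$ and $y_k=y(\widehat S^k)$. Define $m_k$ and $U_k$ by (9), starting from zero. In (3), split $D_{k,i}$ into $D'_{k,i}=M_i(\widehat S^k)-M_i(X'_{k,i})$ and the rest. For $k<\tau$, this gives $\Delta y_k=\Delta'+\Delta''+\Delta'''$. The first two terms are conditionally centered, and
$$|\Delta'|\le CK\gamma,\qquad\mathbb E_k|\Delta''|^2\le CO_k/n,\qquad\mathbb E_k|\Delta'''|\le CK^2R/n .$$
Moreover,
$$R^{-1}P_p\nabla\Pi(\widehat S^k)D'_{k,i}=(\mathrm I+H_i)\big(y_k-y(X'_{k,i})\big)+O\Big(K^2R+\frac{N(\widehat S^k)^{1/2}+N(X'_{k,i})^{1/2}}R\Big).$$
Apply the estimate on (5) to $X'$, stopped at $\tau$, with the entries of $(\mathrm I+H_i)^{\otimes j}\otimes y^{\otimes j'}$ for $j,j'\le2$. By (10),
$$n\,\mathrm{Cov}_k(\Delta')=a\Sigma_k+\mathrm{err}_k,\qquad n^{-1}\sum_{k<nT}\mathbb E[\|\mathrm{err}_k\|;\,k<\tau]=o(1).$$

*Step 3: a Lyapunov function.* Under (S2), set $Q=1$ and $\mathsf F=e^{\delta\Psi}$. By Lemma 7, $\mathcal L_\Sigma\mathsf F\le(\delta\Lambda+C\delta^2)\mathsf F$ when $\Sigma=a(u+\rho v)$. Here $\Lambda\le-c$ by compactness, so we fix $\delta$ small.

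Under (S1), take $\rho'=\rho(p)+c$ with $a(1+2\rho')\le2-c$. Set $Q=\sum_{j\ge0}\mathcal A_p^j(\mathrm I)/\rho'^j$. Then $\mathrm I\preceq Q\preceq C\,\mathrm I$ and $\mathcal A_p(Q)\preceq\rho'Q$. Set
$$\mathsf F=\Big(\frac{2|m|^2}{2+a}+u\Big)^\delta,\qquad\delta=\tfrac12 .$$
When $\mathrm{tr}\,\Sigma\le a(u+\rho'v)$, the operator $\mathcal L_\Sigma$ maps the bracket to at most
$$-v\,\frac{2-a(1+2\rho')}{2+a}.$$
By concavity, $\mathcal L_\Sigma\mathsf F\le-c\mathsf F$.

In both cases,
$$\mathsf F\asymp v^\delta,\qquad|\nabla_m\mathsf F|\le Cv^{\delta-1/2},\qquad\|\nabla^2_m\mathsf F\|+|\partial_u\mathsf F|\le Cv^{\delta-1}.$$
Set $\eta_k=(1-\frac1{2n})^k\asymp e^{-t/2}$ and $\mathsf F_k=\mathsf F\big(Q^{1/2}m_k,\ \mathrm{tr}(QU_k)+\eta_k\big)$. At this point $v\ge\eta_k$. We expand $\mathbb E_k\mathsf F_{k+1}-\mathsf F_k$ and collect four contributions.

- The drift in (9) and the term $\Delta'$ contribute at most $(-c\mathsf F_k+C\eta_k^\delta)/n$, plus $C_{T,K}(\|\mathrm{err}_k\|+n^{-1/2})/n$.
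- The term $\Delta'''$ contributes $o(1/n)$, since $\mathsf F$ is $C_T$-Lipschitz in $m$.
- The square of $\Delta''$ contributes at most $C\eta_k^{\delta-1}O_k/n$, by the global bound on $\nabla_m^2\mathsf F$.
- Since $|\Delta'|=o(\sqrt v)$, the cross term is at most $Cv^{\delta-1}\mathbb E_k[|\Delta'||\Delta''|]$. This is at most $(C\eta_k^{\delta-1/2}O_k^{1/2}+C_T\|\mathrm{err}_k\|^{1/2})/n$.

Take expectations. Up to errors whose sum over $k<nT$ is $o(1)$,
$$\mathbb E[\mathsf F_{k+1};\,k+1<\tau]\le(1-c/n)\,\mathbb E[\mathsf F_k;\,k<\tau]+Ce^{-\delta t/2}/n .$$
Hence $\mathbb E[\mathsf F_{nT};\,nT<\tau]\le Ce^{-cT}+o(1)$.

By Step 2, on $\{nT<\tau\}$ we have $R_{nT}^2/R^2\le C(|m_{nT}|^2+\mathrm{tr}\,U_{nT}+O_{nT})$, up to a term of mean $o(1)$. Together with (12), this gives
$$\mathbb E(R_{nT}/R)^{2\delta}\le Ce^{-cT}+C_TK^{-2(1-\delta)}+o(1).$$
Choose $T$, then $K$, and then $R_\star$ and $n_0$. ∎

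**Lemma 9.** *For $\eta\in(0,c]$ and $T\in\mathbb N$, there is $\mathsf p>0$ such that the following holds for large $n$. Let $k_1\ge k_0$ be a stopping time. Given $\mathcal F_{k_1}$, with probability at least $\mathsf p$, either $\zeta\le k_1+nT$ or*
$$\max_{k_1\le k\le k_1+nT}|Z^k-Z^{k_1}|\le\eta .$$

*Proof.* Stop the process at $\zeta$. Set $p=Z^{k_1}$, $\varphi_k=|Z^k-p|^2$ and $s_k=n\,\mathrm{Var}_k(\Delta\varphi_k)$. Let $A$ and $s_\star$ be constants chosen below. Define a new law $\mathbb Q$ as follows: whenever $s_k\ge s_\star$, give $J_{k+1}$ the conditional density
$$1-\frac A{s_k}\big(\Delta\varphi_k-\mathbb E_k\Delta\varphi_k\big).$$
This density is positive for large $n$. At such a step, the mean of $\Delta\varphi_k$ decreases by $A/n$, and the mean of $\Delta Z^k$ changes by at most $CA/(n\sqrt{s_\star})$. The relative entropy of $\mathbb Q$ over the $nT$ steps is at most $A^2T/s_\star$.

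Let $\mathcal G$ be the event that, during these steps, $Z$ moves by at most $\eta/16$ in any $\vartheta n$ consecutive steps. On $\mathcal G$, suppose that $\eta^2/4\le\varphi_k\le\eta^2$. Then $\nu_k$ gives mass at least $c\vartheta e^{-2T}$ to the points of $\mathcal C$ within $\eta/16$ of $p$, and to those within $\eta/16$ of $Z^k$. The function $x\mapsto(Z^k-p)^TP_{Z^k}x$ differs by at least $c\eta^2$ between these two sets. By (6) and (8),
$$s_k\ge s_\star:=c\,\vartheta e^{-2T}\eta^4 .$$

Take $\alpha\ge1$ and $A=C\alpha$ with $C$ large. Under $\mathbb Q$, the process $e^{\alpha\varphi_k}$ has nonpositive drift at the modified steps. When $\varphi_k<\eta^2/4$, its drift is at most $C\alpha^2e^{\alpha\eta^2/4}/n$. So the $\mathbb Q$-probability that $\varphi_k$ exceeds $\eta^2$ before $\mathcal G$ fails is at most
$$\big(1+CT\alpha^2e^{\alpha\eta^2/4}\big)e^{-\alpha\eta^2}.$$
Fix $\alpha$ so that this is at most $1/4$.

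The total drift of $Z$ over $\vartheta n$ steps is at most $C\vartheta(1+A/\sqrt{s_\star})$, which tends to zero with $\vartheta$. For small $\vartheta$, the maximal form of Azuma's inequality gives $\mathbb Q(\mathcal G^c)\le CT\vartheta^{-1}e^{-c\eta^2/\vartheta}\le1/4$.

The event of the lemma thus has $\mathbb Q$-probability at least $1/2$. By the entropy inequality, its probability is at least $\frac14\exp(-2A^2T/s_\star)$. ∎

**Conclusion of the proof.** Choose $R_1$ with $R_1^{2\delta}=R_\star^{2\delta}/2$. When $Z$ is held as in Lemma 9, Lemma 6 gives $R^2\le C(\eta^2+e^{-T}+\epsilon_n)$ at the end of the period. We choose the parameters of Lemma 9 so that this is at most $R_1^2$.

From a state with $R\le R_1$, start a *trial*, made of successive blocks as in Lemma 8. The trial fails at the first block boundary where $R>R_\star$. Until then, $2^jR^{2\delta}$, evaluated after $j$ blocks, is a supermartingale. So the trial never fails with probability at least $1/2$, and it fails at block $j$ with probability at most $2^{-j}$.

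By the second claim of Lemma 8, the probability that the trial reaches block $j$ and moves by more than $2^{-j/4}$ during it is at most $C2^{-j/2}$. A trial that never fails therefore converges geometrically to a point of $\mathcal C$.

From time $k_0$ on, alternate holding periods and trials. Abort if $\zeta$ has occurred by the end of a holding period. The number of epochs before the successful trial or the abortion has an exponential tail. The probability of abortion is thus at most $n^{-10}+Ce^{-cn}$. The theorem follows. ∎

### 5.4 Proof of Theorem 3

Set $\ell_n=(\log n)^{-2}$. Call epoch $j\ge1$ *active* if $|Z^k-Z^{jn}|\ge\ell_n$ for some $k\in[(j-1)n,jn]$. The main step is to show that an active epoch is followed by a motion of fixed size.

**Lemma 10.** *Assume (U1) or (U2). There are a constant $\varepsilon>0$ and an integer $T_\star\asymp\log n$ with the following property. Suppose that epoch $j$ is active. Given $\mathcal F_{jn}$, with probability at least $1-n^{-c}$, either $\zeta\le(j+T_\star)n$ or $Z^k$ leaves the ball $B(Z^{jn},\varepsilon)$ by time $(j+T_\star)n$.*

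*Proof.* Set $p=Z^{jn}$ and $\mathbb B=\mathcal C\cap B(p,\varepsilon)$. Let $\tau$ be the first time $k\ge jn$ at which $Z^k\notin\mathbb B$ or $k\ge\zeta$. All statements below concern times before $\tau$. Set
$$y(x)=P_p(x-p),\qquad y_k=y(Z^k),\qquad b_k=(1-1/n)^{k-jn}.$$
The map $y$ is bi-Lipschitz on $\mathbb B$, and $\nu_k(\mathbb B^c)\le b_k$.

We take $T_1=\lceil\beta\log n\rceil$ and $T_\star=C_1T_1$. The constant $\beta$ is chosen last. It is small enough that $b_k\ge n^{-\beta'}$ up to time $(j+T_\star)n$, where $\beta'$ is as small a constant as we need.

*Step 1: the local spread overtakes the old memory.* Set
$$u_k^\circ=\min_{\bar y}\int_{\mathbb B}|y-\bar y|^2\,d\nu_k,$$
and let $\bar y_k$ be the minimizer. For $k'\ge k$, the definition of $\nu_k$ gives
$$\frac{u^\circ_{k'}}{b_{k'}}\ge\frac1{b_k}\min_{\bar y}\Big\{u_k^\circ+\nu_k(\mathbb B)|\bar y-\bar y_k|^2+\frac1n\sum_{l=k}^{k'-1}|y_l-\bar y|^2\Big\}.\tag{13}$$
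In particular, $\chi_k=u_k^\circ/b_k$ is nondecreasing.

Since epoch $j$ is active, (7) shows that it contains two sets of $cn\ell_n^2/\log^2n$ iterates each, which lie in $\mathbb B$ and are at distance at least $\ell_n/2$ from each other. Hence $\chi_{jn}\ge c(\log n)^{-10}$. After $11\log\log n$ further epochs, we have $b_k^2\le u_k^\circ$ and $\nu_k(\mathbb B)\ge1/2$.

At any such time $k$, we claim that
$$\mathbb P\big(\tau\le k+n\ \text{ or }\ \chi_{k+n}\ge(1+c)\chi_k\ \big|\ \mathcal F_k\big)\ge1/4 .\tag{14}$$
Set $L^2=\mathrm{tr}\,\Gamma^\parallel(Z^k,\nu_k)+|y_k-\bar y_k|^2$. By (6), $L^2\ge cu_k^\circ$. In particular $b_k\le CL$ and $\epsilon_n=o(L^2)$. Splitting the integrals over $\mathbb B$ and its complement gives
$$w_k+\int|x-Z^k|\,d\nu_k\le CL .$$
The second moment of $P_{Z^k}(M_i(Z^k)-M_i(x))$ under $\nu_k$ is therefore at most $CL^2$.

It follows from (8) that, during the next epoch and as long as $|Z^l-Z^k|\le L$,
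$$|\mathbb E_l\Delta y_l|\le CL/n,\qquad\mathbb E_l|\Delta y_l|^2\le CL^2/n,\qquad|\Delta y_l|=o(L).\tag{15}$$
Fix a small constant $\alpha$.

Suppose first that $|y_k-\bar y_k|<\alpha L$. Then $\mathrm{tr}\,\Gamma^\parallel(Z^k,\nu_k)\ge L^2/2$. By (6) and the Lipschitz property of $\sqrt{\mathrm{tr}\,\Gamma^\parallel}$, the conditional variance of $\Delta y_l$ is at least $cL^2/n$ as long as $|y_l-y_k|\le3\alpha L$. In that range, $|y_l-y_k|^2$ has drift at least $(c-C\alpha)L^2/n$. By optional stopping, the mean time to leave this range or reach $\tau$ is at most $C\alpha^2n$.

So in every case, with probability at least $1/2$ and within $n/2$ steps, either $\tau$ occurs or $|y_l-\bar y_k|\ge\alpha L$. By (15) and Doob's inequality, with probability at least $1/2$ this distance then stays above $\alpha L/2$ for $cn$ steps, unless $\tau$ occurs. On this event, the minimum in (13) with $k'=k+n$ is at least $u_k^\circ+cL^2$. This proves (14).

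Only $O(\log\log n)$ successes in (14) are needed to bring $\chi_k$ above $1/\varepsilon$. Therefore, outside an event of probability $e^{-cT_1}$, either $\tau\le(j+T_1)n$ or
$$b_k\le\varepsilon u_k^\circ\qquad\text{for all }k\in[(j+T_1)n,\tau).\tag{16}$$

*Step 2: exponential growth.* Define $m_k$ and $U_k$ from the image of $\nu_k$ under $y$, and set $v_k=\mathrm{tr}\,U_k+|m_k|^2\ge u_k^\circ$. For $x,x'\in\mathbb B$,
$$P_pP_{x'}\big(M_i(x')-M_i(x)\big)=(\mathrm I+H_i)\big(y(x')-y(x)\big)+O(\varepsilon|x'-x|).$$
By (16), the mass outside $\mathbb B$ contributes $O(\varepsilon v_k)$ to covariances. Also $\epsilon_n\le b_k$, $w_k\le Cv_k$ and $v_k\le C\varepsilon^2$. So (8) and (10) give
$$n\,\mathrm{Cov}_k(\Delta y_k)=a\Sigma_k+O(\varepsilon v_k),\qquad n|\mathbb E_k\Delta y_k|\le C\varepsilon\sqrt{v_k}.\tag{17}$$

We now need a finite family $\mathcal Q$ of positive semidefinite matrices, with positive definite sum, such that
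$$\mathcal A_p(Q)=\rho_QQ\quad\text{and}\quad\Lambda(a,\rho_Q)\ge\lambda\qquad\text{for each }Q\in\mathcal Q,$$
where $\lambda>0$ is a constant. Under (U2), the given matrix $Q$ suffices.

Under (U1), the Perron–Frobenius theorem for cones provides a nonzero positive semidefinite eigenvector $Q$ of $\mathcal A_p$. For $x\in\ker Q$, we have $\mathsf{Av}|Q^{1/2}H_ix|^2=0$. So $\ker Q$ is invariant under all the symmetric matrices $H_i$. We restrict to $\ker Q$ and repeat. Proposition 1 gives $\Lambda(a,\rho_Q)\ge\lambda$, uniformly over the bounded range of $a\ge4$ and $\rho_Q$.

The constants below depend on this family, but they can be made uniform. Indeed, the argument is unchanged if $\mathcal A_p$ is slightly perturbed, since this only adds a small multiple of $v_k$ to the error in (17). The operators $\mathcal A_p$ range over a compact set, the convex hull of the maps $V\mapsto HVH$ with $H$ symmetric and $\|H\|\le C$. Finitely many families therefore suffice.

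Let $\Psi_Q$ be the function of Lemma 7 for $(a,\rho_Q)$, and set
$$\mathsf G_k=\max_{Q\in\mathcal Q}\ \Psi_Q\big(Q^{1/2}m_k,\ \mathrm{tr}(QU_k)+b_k\big).$$
Then $\mathsf G_k=\log v_k+O(1)$. For a maximizing $Q$, the quantity $v$ of Lemma 7 is at least $cv_k$.

Expand this $\Psi_Q$ over one step, using (9), (17) and Lemma 7. Adding $b_k$ to the second argument changes the drift by $O(\varepsilon/n)$, by (16). The Taylor remainder is $O(b_k^{-C}n^{-3/2})$, which is $o(1/n)$ when $\beta'$ is small.

The increment of $\Psi_Q$ is therefore $o(1)$. Its conditional mean is at least $(\lambda-C\varepsilon-o(1))/n$, and its conditional second moment is at most $C/n$. The increment of $\mathsf G_k$ is at least as large. Fix $\varepsilon$ small, and then $\delta$ small. We obtain
$$\mathbb E_k\,e^{-\delta\mathsf G_{k+1}}\le(1-c/n)\,e^{-\delta\mathsf G_k}.$$

At time $(j+T_1)n$ we have $\mathsf G_k\ge-2T_1-C$, and $\mathsf G_k\le C$ at all times. Given (16), the probability that $\tau>(j+T_\star)n$ is thus at most $C\exp\{2\delta T_1-c(T_\star-T_1)\}$. This is at most $e^{-T_1}$ when $C_1$ is large. ∎

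**Proof of item 1.** If epoch 1 is not active, then $Z^k$ stays within $2\ell_n$ of $Z^0$ up to time $n$. While it does, and for $k_0\le k<\zeta$, H3, (6) and (8) show that $|Z^k-Z^0|^2$ has drift at least $c/n$. By optional stopping, epoch 1 is active with probability at least $1-C\ell_n^2$.

If $Z^k$ leaves $B(Z^{jn},\varepsilon)$ within $T_\star$ epochs, then one of these epochs is active, because $\varepsilon/T_\star\ge2\ell_n$. Apply Lemma 10 with a union bound over the first $n^c$ epochs, for a small $c$. With probability at least $1-C(\log n)^{-4}$, we have $\zeta=n^2$, consecutive active epochs in this range are at most $T_\star$ apart, and each of them is followed by such an exit.

Since $|\widehat S^k-Z^k|\le\epsilon_n$ for $k\ge k_0$, item 1 follows with $\mathsf w=(2T_\star+3)n$, after decreasing $c$.

**Proof of item 2.** Suppose that epoch $j$ is active, and let $jn\le l<\min\{(j+1)n,\zeta\}$. By (7), $\nu_l$ gives mass at least $(\log n)^{-C}$ to the points of $\mathcal C$ at distance at least $\ell_n/4$ from $Z^l$. The same bound holds for the points of $\mathcal C$ within distance $\ell_n^3$ of $Z^l$.

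The vector $(\mathrm I-P_{Z^l})(x-Z^l)$ has norm at least $c\ell_n^2$ on the first set, by the curvature assumption. It has norm at most $C\ell_n^3$ on the second set. By (6) and Lemma 6,
$$\mathsf n_l:=\mathbb E_l\big|(\mathrm I-P_{Z^l})\,\xi_{l+1}\big|^2\ge(\log n)^{-C}.$$

For $p\in\mathcal C$, we have $|\nabla h(p)x|\ge c|(\mathrm I-P_p)x|$. A Taylor expansion of $h$ then gives, for all $k_0\le l<\zeta$,
$$\mathbb E_l|h(\widehat S^{l+1})|^2\ge(1-C\gamma)|h(\widehat S^l)|^2+\gamma^2(c\,\mathsf n_l-C\epsilon_n).$$
Sum this inequality over the window $[k,k+\mathsf w)$, intersected with $[k_0,\zeta)$. The boundary term is at most $C\epsilon_n^2$. With probability at least $1/2$, the window contains a full epoch that follows an active one. Hence
$$C\gamma\sum_{l=k}^{k+\mathsf w-1}\mathbb E|h(\widehat S^l)|^2\ge\gamma^2\big\{cn(\log n)^{-C}-C\epsilon_n\mathsf w\big\}-C\epsilon_n^2\ge c(\log n)^{-C}.$$
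Dividing by $\gamma\mathsf w\asymp\sqrt n\log n$ concludes the proof. ∎
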